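# Multi-Analyst Differential Privacy Without a Race: A Cubic Limit for Online Query Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

When analysts share a privacy budget online, the error an analyst receives can depend on her place in the queue. She then has a reason to rush or to wait. We ask how many analysts can be served, without stalling, if expected loss must not depend on the order of arrival. Let $N=\epsilon n$, where $n$ is the number of records. Independent noise ignores the order and serves about $N^2$ analysts. Private Multiplicative Weights serves exponentially many, but is sensitive to the order.

For mean squared error we show that the answer is $N^3$, up to logarithmic factors. On a large enough domain, the optimal error for $k$ analysts is $\tilde\Theta(\epsilon^{-1}\min\{\sqrt k,(kN)^{1/4},N\})$. The upper bound comes from a simple mechanism whose mean squared error is exactly the same for every database, query and order. The lower bound allows arbitrary state and tolerates some dependence on the order. We also settle every loss $|e|^p$ with $p\ge1$. The limit is exponential for $p=1$, is $N^3$ for $1<p\le2$, and is $N^{2+p/2}$ for $p\ge2$.

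## 1 Introduction

In multi-analyst differential privacy, several stakeholders query one dataset under one privacy budget. Pujol, Wu, Fain and Machanavajjhala [2] introduced the problem offline and measured utility by mean squared error. Pujol, Sun, Fain and Machanavajjhala [1] studied it online, where the order of the queries matters.

In the experiments of [1], Private Multiplicative Weights (PMW) favors early analysts, and the authors warn that analysts may race. Their Seeded Cache and Reconstruct mechanism can reward waiting instead, since its cache grows over time. Their round-robin scheduler removes the effect of arrival order, but it must stall until the scheduled analyst is ready.

We ask whether a mechanism that answers immediately can make timing irrelevant. Call a mechanism **order neutral** if each analyst's expected loss is the same under every ordering of the queries. This constrains only one number per analyst. The mechanism may still learn from past queries, and the distribution of an answer may change with its position. Even so, we find that neutrality can impose a polynomial limit on the number of analysts, with an exponent that depends on the loss.

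### 1.1 Contributions

The table gives the number of analysts that can be served with nontrivial accuracy, up to logarithmic factors. Here $e$ is the error of an answer.

| Quantity that must not depend on the order | Number of analysts |
|---|---|
| The distribution of the answer, or just its mean | $N^2$ |
| $\mathbb E\lvert e\rvert^p$ for $1<p\le 2$, including mean squared error | $N^3$ |
| $\mathbb E\lvert e\rvert^p$ for $p\ge2$ | $N^{2+p/2}$ |
| $\mathbb E\lvert e\rvert$, or the chance of missing an accuracy threshold | exponential |

- In Section 5 we prove the three polynomial limits. For squared error, the limit holds even if reordering may change an analyst's loss by a small multiple of $n/\epsilon$. Up to logarithms, this is the entire squared error of PMW.
- In Section 6 we introduce the **Equalizer**, which attains the second and third rows. It passes the $N^2$ limit that binds all independent mechanisms and all unbiased mechanisms.
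- In Section 6.1 we extend the Equalizer to analysts with many queries each. With equal shares, it also satisfies the sharing incentive, non-interference and analyst monotonicity for squared error.

## 2 Background

**Data Representation.** A database $x$ is a multiset of $n$ records from $d$ cells. A counting query is a map $q:[d]\to\{0,1\}$, and $q(x)$ is its sum over the records. Errors are measured in counts, so error $n$ is trivial.

We assume $0<\epsilon\le1$ and write $N=\epsilon n$. For a loss exponent $p$, let $\bar p=\max\{p,2\}$. The positive constants $c,C$ depend only on $p$ and may change from line to line. Tildes hide factors polylogarithmic in $n$, $d$, $1/\delta$ and the number of queries.

**Differential Privacy.** Databases are neighbors if they differ in one record. An online mechanism is $(\epsilon,\delta)$-differentially private (DP) if, for all neighbors $x,x'$, every adaptive adversary and every set $O$ of transcripts,
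$$\Pr\nolimits_x[O]\le\exp(\epsilon)\Pr\nolimits_{x'}[O]+\delta .$$
We use three standard facts.

- An $(\epsilon,\delta)$-DP mechanism is $(R\epsilon,R\exp(R\epsilon)\delta)$-DP for changes of $R$ records [4].
- Changing the transcript by at most $\beta$ in total variation on every database adds at most $(1+\exp(\epsilon))\beta$ to $\delta$.
- Interleaving an $(\epsilon_1,\delta_1)$-DP and an $(\epsilon_2,\delta_2)$-DP online mechanism is $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-DP [12, 13].

**Private Multiplicative Weights.** We use the mechanism of Hardt and Rothblum as a black box.

**Theorem 1** ([3]; see [4, Section 4.2]). *There is an $(\epsilon,\delta)$-DP online mechanism that, with probability at least $1-\delta$, answers all of $k$ adaptively chosen counting queries within $\tilde O(\sqrt{n/\epsilon})$.*

**Earlier Limits.** The closest earlier result is due to Dwork, Naor and Vadhan [5]. They show that stateless mechanisms can answer only about $n^2$ counting queries. They also introduce privacy for the analyst, developed further in [6], under which answer distributions depend only weakly on other analysts' queries.

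Nikolov and Tang [9] prove lower bounds for unbiased mechanisms. This class includes matrix mechanisms and the online factorization mechanism of [10]. Our main bounds assume neither statelessness nor unbiasedness.

Our proofs build on fingerprinting [7, 8]. Lemma 2 below is a form of its usual soundness step, and related random matrix arguments appear in [11, 16]. The new step, Lemma 3, applies fingerprinting to the loss and extracts its curvature.

**Probability Tools.** A $k\times F$ matrix $Q$ of independent uniform signs has $\mathbb E\|Q\|_{\rm op}^2\le C(k+F)$ [14, Theorem 4.4.5]. We also use Freedman's inequality [15]. If a martingale starts at zero, has increments at most $b$, and has total conditional variance at most $v$, then it exceeds $\sqrt{2vt}+bt$ with probability at most $\exp(-t)$.

## 3 Problem Formulation

### 3.1 Setting

There are $k$ analysts. The mechanism receives tuples $(q_i,i)$ one at a time and must return the answer $y_i$ before it sees the next tuple. Until Section 6.1, each analyst asks at most one query. This restriction only strengthens the lower bounds.

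A mechanism has **error $\alpha$** if $|y_i-q_i(x)|\le\alpha$ with probability one on every input. It has **$L_j$ error $\alpha$** if $\mathbb E|y_i-q_i(x)|^j\le\alpha^j$ for every input and every $i$.

### 3.2 Desiderata

**Definition 1 (Order Neutrality).** A mechanism is *$\tau$-neutral* for a loss $\ell$ if, for every database, every set of tuples and every analyst $i$ in that set, $\mathbb E\,\ell(y_i-q_i(x))$ differs by at most $\tau$ between any two orderings of the tuples. It is *neutral* if this holds with $\tau=0$.

Let $h_i(x,q)$ be analyst $i$'s expected loss when she goes first with query $q$. It cannot depend on later queries. Our lower bounds use only the following consequence of $\tau$-neutrality:
$$\big|\mathbb E\,\ell(y_i-q_i(x))-h_i(x,q_i)\big|\le\tau\quad\text{in every sequence.}\tag{1}$$
If (1) fails, some analyst gains more than $\tau$ by moving to the front of the queue or away from it.

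We also recall *analyst monotonicity* [1, 2]: when an analyst joins a collective and brings her share of $\epsilon$, no member's expected loss increases. It implies the sharing incentive and non-interference.

### 3.3 Independent Mechanisms

Two baselines are neutral for every loss. The first always answers $n/2$. The second adds independent Laplace noise of scale $O(\sqrt{k\log(1/\delta)}/\epsilon)$, clipped at $O(\log(k/\delta))$ times that scale. It is private by advanced composition [4] and the total variation fact above. Together they give error $\tilde O(\epsilon^{-1}\min\{\sqrt k,N\})$, which is trivial from $k=N^2$ onward.

### 3.4 Problem Statement

**Problem 1.** *Given a loss $\ell$, find the least error of an $(\epsilon,\delta)$-DP online mechanism for $k$ analysts that is neutral for $\ell$.*

## 4 A Motivating Example

This section gives intuition only. Take $\epsilon=1$. Suppose the true answer is $s+w$, where the mechanism has learned $s$, and $w$ is a sum of about $n$ private signs that it cannot afford to track. Reporting $s$ gives squared error $w^2$. Adding data-independent noise leaves this curvature in $w$ unchanged.

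An analyst who goes first cannot face such curvature everywhere. A single query does not reveal how its answer splits into $s$ and $w$. Her loss would therefore be strongly convex over the whole range of true answers, and would reach order $n^2$.

An accurate neutral mechanism must therefore flatten the loss. It can do so by adding $\pm B$ with probability $1/4-w^2/B^2$, which makes the mean squared error exactly $B^2/4$. One record changes this probability by about $\sqrt n/B^2$. So $k$ such coins are affordable when $B^2\approx\sqrt{kn}$, and $B$ stays below $n$ until $k\approx n^3$.

## 5 Limitations of Order-Neutral Mechanisms

Throughout this section, $\mathcal M$ is an $(\epsilon,\delta)$-DP online mechanism, $k$ and $N$ exceed a sufficiently large constant, and
$$d\ge k+3N,\qquad 0\le\delta\le\epsilon/k .$$
A mechanism for $k$ analysts also serves fewer, so these conditions are only ever needed with $k$ polynomial in $N$.

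**Theorem 2 (Cubic Limit).** *If $\mathcal M$ is $(cn/\epsilon)$-neutral for squared error, then its $L_4$ error is at least*
$$\frac c\epsilon\min\{\sqrt k,\ (kN)^{1/4},\ N\}.$$

**Theorem 3 (Other Powers).** *Fix $p>1$. If $\mathcal M$ is neutral for $\ell(t)=|t|^p$, then its error is at least*
$$\frac c\epsilon\min\Big\{\sqrt k,\ \Big(\frac{kN^{\bar p/2}}{\ln N}\Big)^{1/(\bar p+2)},\ \frac N{\ln N}\Big\}.$$

**Theorem 4 (Means).** *If the expected answers of $\mathcal M$ do not depend on the order, then its $L_2$ error is at least $\frac c\epsilon\min\{\sqrt k,N\}$.*

### 5.1 The Query Sequences

**Rescaling.** Let $R=\lfloor1/\epsilon\rfloor$ and $m=\lfloor n/R\rfloor$, so that $\lfloor N\rfloor\le m\le2N$. Given $m$ records, repeat each one $R$ times. Pad to size $n$ using one reserved cell, on which all queries will be zero. Given a $\pm1$-valued query $q$ on the other $d-1$ cells, submit $(1+q)/2$ and convert the answer $y$ to $2y/R-m$.

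This yields a $(1,3/k)$-DP mechanism for sign queries on $m$ records. Its errors are those of $\mathcal M$ multiplied by $2/R$. We work with the rescaled mechanism for the rest of the section.

**The distribution.** Fix an integer $2\le r\le m/2$ and an offset $s$ in
$$\Gamma=\{-(m-r),\,-(m-r)+2,\,\dots,\,m-r\}.$$

1. Choose $m$ distinct cells uniformly at random. Let $u$ be the set of the first $m-r$, and call the others $v_1,\dots,v_r$. The database $x$ has one record in each chosen cell.
2. Independently for each analyst $i$, choose $q_i$ uniformly among the sign queries with $q_i(u)=s$.
3. Run the mechanism on $(q_1,1),\dots,(q_k,k)$.

Finally choose $i$ uniformly from $[k]$, and write
$$e=y_i-q_i(x),\qquad \sigma_a=q_i(v_a),\qquad w=\sigma_1+\dots+\sigma_r .$$
Expectations and norms $\|f\|_2=(\mathbb Ef^2)^{1/2}$ include the choice of $i$. The $\sigma_a$ are independent uniform signs, and $q_i(x)=s+w$. The experiment is symmetric in $v_1,\dots,v_r$.

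The first lemma says that one query does not reveal which records belong to $u$.

**Lemma 1.** *Let $H(t)$ be the average of $h_i(x,q)$ over a uniform $i$, a uniform set $x$ of $m$ cells, and a uniform sign query with $q(x)=t$. For every $s\in\Gamma$,*
$$\mathbb E[h_i(x,q_i)\mid\sigma_1,\dots,\sigma_r]=H(s+w).$$

*Proof.* Condition on $i$ and the $\sigma_a$. The law of $(x,q_i)$ is invariant under permutations of the cells. Hence $x$ is uniform, and the restriction of $q_i$ to $x$ is uniform subject to having sum $s+w$. Outside $x$, the entries of $q_i$ are independent uniform signs. This is the distribution that defines $H(s+w)$. ∎

The second lemma says that private answers cannot track any one $v_a$.

**Lemma 2.** *Fix $a$. Let $f_1,\dots,f_k$ be functions of the answers, the queries, $u$, and the cells $v_{a'}$ with $a'\ne a$. Then $f=f_i$ satisfies*
$$|\mathbb E\,\sigma_af|\le C\|f\|_2/\sqrt k .$$

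*Proof.* Put $Z=\frac1k\sum_jq_j(v_a)f_j$, so that $\mathbb EZ=\mathbb E\sigma_af$. Let $\mathcal F$ consist of the queries, $u$, and the cells $v_{a'}$ with $a'\ne a$. The queries were drawn using only $u$. So given $\mathcal F$, the cell $v_a$ is uniform on the $F=d-m\ge k+N$ remaining cells.

Draw an independent cell $v'$ from the same set, and rerun the mechanism with $v'$ in place of $v_a$. Let $f'_j$ be the resulting values, and put $Z'=\frac1k\sum_jq_j(v_a)f'_j$. The vector $(f'_j)$ has the same law as $(f_j)$, and it is independent of $v_a$ given $\mathcal F$.

Let $Q$ be the matrix of query entries outside $u$. It has $k\le F$ rows and $F+r-1\le2F$ columns of independent signs. Averaging over $v_a$ and applying Cauchy–Schwarz gives
$$\mathbb E|Z'|\le\frac1{k\sqrt F}\,\mathbb E\Big[\|Q\|_{\rm op}\Big(\sum_jf_j'^2\Big)^{1/2}\Big]\le\frac{C\|f\|_2}{\sqrt k}.$$

Given $\mathcal F$, $v_a$ and $v'$, the two runs use equal or neighboring databases. Privacy and Markov's inequality therefore give
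$$\Pr[|Z|>t]\le3\Pr[|Z'|>t]+\min\{3/k,\ \mathbb EZ^2/t^2\}.$$
Integrating over $t$ gives $\mathbb E|Z|\le3\mathbb E|Z'|+2\sqrt{3\mathbb EZ^2/k}$. Since $\mathbb EZ^2\le\|f\|_2^2$, the lemma follows. ∎

### 5.2 The Curvature of the Loss

For a function $g$, define
$$\mathsf Ag(t)=\frac{g(t+1)+g(t-1)}2,\qquad \mathsf Dg(t)=\frac{g(t+1)-g(t-1)}2 .$$
Then $\mathsf D^2g(t)=\frac14\big(g(t+2)-2g(t)+g(t-2)\big)$. For any sign $\sigma$,
$$\sigma g(t-\sigma)=\sigma\,\mathsf Ag(t)-\mathsf Dg(t).\tag{2}$$

Put $e_1=e+\sigma_1$, $e_2=e+\sigma_1+\sigma_2$ and $w_1=w-\sigma_1$. Given the answers and queries, $e_1$ and $w_1$ can be computed without $v_1$, and $e_2$ can be computed without $v_2$. Finally let
$$G(t)=\mathbb E\,H(t+\sigma_3+\dots+\sigma_r),\qquad t\in\Gamma\cup\{\pm(m-r+2)\}.$$
The function $G$ is an average of first-position losses, and it is the same function for every offset $s$.

**Lemma 3.** *If (1) holds, then for every $s\in\Gamma$,*
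$$\mathsf D^2G(s)\ \ge\ \mathbb E\,\mathsf D^2\ell(e_2)-\frac C{\sqrt k}\Big(\|\mathsf{AD}\ell(e_2)\|_2+\frac{\|w_1\mathsf A\ell(e_1)\|_2}r\Big)-\frac{2\tau}r .$$

*Proof.* We evaluate
$$\Phi=\frac{\mathbb E[(w^2-r)\ell(e)]}{r(r-1)}$$
in two ways, using $w^2-r=\sum_{a\ne a'}\sigma_a\sigma_{a'}$.

First, $w$ is determined before the mechanism runs, and $\mathbb E(w^2-r)^2=2r(r-1)$. By (1), replacing $\ell(e)$ with $h_i(x,q_i)$ changes $\Phi$ by at most $2\tau/r$. By Lemma 1 and symmetry, the result is $\mathbb E[\sigma_1\sigma_2H(s+w)]=\mathsf D^2G(s)$. Hence $\mathsf D^2G(s)\ge\Phi-2\tau/r$.

Second, symmetry and (2) give
$$(r-1)\Phi=\mathbb E[\sigma_1w_1\ell(e_1-\sigma_1)]=\mathbb E[\sigma_1w_1\mathsf A\ell(e_1)]-\mathbb E[w_1\mathsf D\ell(e_1)].$$
The last expectation equals $(r-1)\mathbb E[\sigma_2\mathsf D\ell(e_2-\sigma_2)]$. Applying (2) again,
$$\Phi=\mathbb E\,\mathsf D^2\ell(e_2)-\mathbb E[\sigma_2\,\mathsf{AD}\ell(e_2)]+\frac{\mathbb E[\sigma_1w_1\mathsf A\ell(e_1)]}{r-1}.$$
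Lemma 2 bounds the last two terms. ∎

### 5.3 Proofs of the Limits

*Proof of Theorem 2.* Let $r=\lfloor m/2\rfloor$, and let $\alpha$ be the larger of $1$ and the rescaled $L_4$ error. For small enough $c$, the rescaled tolerance satisfies $\tau\le r/4$.

For $\ell(t)=t^2$ we have $\mathsf D^2\ell=2$, $\mathsf{AD}\ell(t)=2t$ and $\mathsf A\ell(t)=t^2+1$. The accuracy guarantee holds conditionally on the input, so
$$\|2e_2\|_2\le6\alpha,\qquad \|w_1(e_1^2+1)\|_2\le5\alpha^2\sqrt r .$$
Lemma 3 gives
$$\mathsf D^2G(s)\ge\frac32-\frac{C\alpha}{\sqrt k}-\frac{C\alpha^2}{\sqrt{kr}}.$$

Suppose $\alpha\le c\min\{\sqrt k,(kr)^{1/4}\}$. Then $\mathsf D^2G\ge1$ on $\Gamma$, so $G(t)-t^2/2$ is convex on its grid. Its value at the grid point $0$ or $1$ is at least $-1/2$. It is therefore at least $-1/2$ at one of the endpoints $\pm(m-r+2)$, and there $G\ge m^2/8$. But $G\le\alpha^2$.

Hence $\alpha\ge c\min\{\sqrt k,(km)^{1/4},m\}$. This exceeds $1$ for large $k$ and $N$, so it bounds the $L_4$ error itself. Undoing the rescaling completes the proof. ∎

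*Proof of Theorem 3.* Let $\alpha$ be the rescaled error and let $r=\min\{k,\lfloor m/2\rfloor\}$.

*Step 1: the error is often of order $\sqrt r$.* Let $g$ clip its argument to $[-\theta\sqrt r,\theta\sqrt r]$, where $\theta$ is a small constant. By symmetry and (2),
$$\mathbb E\,\mathsf Dg(e_1)=\mathbb E[\sigma_1\mathsf Ag(e_1)]-\mathbb E[wg(e)]/r\le C\theta+\theta\le\tfrac12 .$$
The first term is bounded by Lemma 2 and the second by $\mathbb E|w|\le\sqrt r$. Now $\mathsf Dg\ge0$, and $\mathsf Dg(t)=1$ when $|t|\le\theta\sqrt r-1$. So $|e_1|>\theta\sqrt r-1$ with probability at least $1/2$.

In particular $\alpha\ge c\sqrt r\ge1$, which proves the theorem when $k\le m/2$. From now on we may assume that $r=\lfloor m/2\rfloor$ and $\alpha\le m$.

*Step 2: the curvature term dominates.* Put $\rho=1+|e_2|\le4\alpha$ and $\mu=\mu(s)=\mathbb E\rho^{p-2}$. The value $\mathsf D^2\ell(t)$ is the average of $\ell''(z)=p(p-1)|z|^{p-2}$ under the triangular density on $[t-2,t+2]$. Hence $\mathbb E\,\mathsf D^2\ell(e_2)\ge c\mu$. Moreover $\mu\ge c\mu_0$, where
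$$\mu_0=\begin{cases}\alpha^{p-2}&p\le2\quad(\text{since }\rho\le4\alpha),\\ r^{(p-2)/2}&p\ge2\quad(\text{by Step 1}).\end{cases}$$

We have $|\mathsf{AD}\ell(e_2)|\le C\rho^{p-1}$ and $\mathsf A\ell(e_1)\le C\rho^p$. By Hoeffding's inequality, the event $w_1^2>Cr\ln r$ contributes at most $1$ to $\mathbb E[w_1^2\rho^{2p}]$. Since $\mathbb E\rho^{2p}\ge1$, we obtain
$$\|\mathsf{AD}\ell(e_2)\|_2^2\le C\alpha^p\mu,\qquad \|w_1\mathsf A\ell(e_1)\|_2^2\le Cr\ln r\;\mathbb E\rho^{2p}\le Cr\ln r\;\alpha^{p+2}\mu .$$
Using $\alpha^2\ge cr$, Lemma 3 yields
$$\mathsf D^2G(s)\ge c\mu-C\sqrt{\mu\cdot\frac{\alpha^{p+2}\ln r}{kr}} .$$

Let $c'$ be a sufficiently small constant. If $\alpha^{\bar p+2}\ge c'kr^{\bar p/2}/\ln r$, we are done. Otherwise the fraction under the root is at most $c'\mu_0$, and so $\mathsf D^2G(s)\ge c\mu(s)$ for every $s\in\Gamma$.

*Step 3: the loss grows exponentially.* By neutrality and Lemma 1,
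$$G(s)\le2\mathsf A^2G(s)=2\,\mathbb E H(s+w)=2\,\mathbb E\ell(e).$$
So $\hat G=G+1$ satisfies $\hat G(s)\le C\,\mathbb E\rho^p\le C\alpha^2\mu(s)$. Combining this with Step 2,
$$\hat G(s+2)+\hat G(s-2)\ge2\cosh(\kappa)\,\hat G(s)\qquad(s\in\Gamma)$$
for some $\kappa\ge c/\alpha$.

Take $s_0\in\Gamma\cap\{0,1\}$ and put $z_j=\hat G(s_0+2j)+\hat G(s_0-2j)$. Then $z_1/z_0\ge\cosh\kappa$ and $z_{j+1}/z_j\ge2\cosh\kappa-z_{j-1}/z_j$. Induction gives
$$\frac{z_{j+1}}{z_j}\ge\frac{\cosh(\kappa(j+1))}{\cosh(\kappa j)},$$
so $z_j\ge z_0\cosh(\kappa j)$ for $j\le m/5$. Since $1\le\hat G\le m^p+1$, it follows that $\kappa m\le C\ln m$. Thus $\alpha\ge cm/\ln m$. ∎

*Proof of Theorem 4.* Take the signed loss $\ell(t)=t$ and $r=\lfloor m/2\rfloor$. Let $\alpha$ be the larger of $1$ and the rescaled $L_2$ error, and put $G_1(t)=\mathbb EH(t+w_1)$. By (1) and Lemmas 1 and 2,
$$\mathsf DG_1(s)=\mathbb E[\sigma_1e]=\mathbb E[\sigma_1e_1]-1\le C\alpha/\sqrt k-1 .$$
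If $\alpha\le c\sqrt k$, then $G_1(s+1)-G_1(s-1)\le-1$ for every $s\in\Gamma$. So $G_1$ falls by at least $m/2$ across its grid. Since $|G_1|\le\alpha$, we get $\alpha\ge m/4$. ∎

## 6 The Equalizer

The Equalizer runs PMW and adds a random jump to each answer. It jumps less often when PMW's answer is worse, so that the expected loss stays fixed.

Fix $p>1$ and $0<\delta<1$, and let $\Lambda=\ln(8/\delta)$. Let $\Delta$ be the larger of $\Lambda/\epsilon$ and the error bound of Theorem 1 at parameters $(\epsilon/2,\delta/8)$. For $N\ge1$ we have $\Delta=\tilde O(\sqrt N/\epsilon)$. With $C_0$ a large constant, set
$$B=C_0\max\Big\{\Delta,\ \Big(\frac{k\Lambda\Delta^{\bar p}}{\epsilon^2}\Big)^{1/(\bar p+2)}\Big\},\qquad \pi_0=\frac14\Big(\frac\Delta B\Big)^{\bar p-2},\qquad b=\begin{cases}B/2&p<2,\\0&p\ge2.\end{cases}$$

Adding $\pm a$ with a uniform sign to an answer with error $z$ gives expected loss $g_a(z)=\frac12(|a+z|^p+|a-z|^p)$. Define
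$$V=b^p+\pi_0(B^p-b^p),\qquad \pi(z)=\frac{V-g_b(z)}{g_B(z)-g_b(z)}.$$
For $p=2$ these are $V=B^2/4$ and $\pi(z)=1/4-z^2/B^2$.

> **Algorithm 1: The Equalizer**
>
> Start PMW with parameters $(\epsilon/2,\delta/8)$. For each arriving query $q$:
> 1. Obtain PMW's answer $\hat y$.
> 2. Let $z$ be $\hat y-q(x)$, clipped to $[-\Delta,\Delta]$.
> 3. Draw a bit that equals $1$ with probability $\pi(z)$. Set $a=B$ if it is $1$, and $a=b$ otherwise.
> 4. Return $q(x)+z\pm a$, using a fresh uniform sign.

**Theorem 5.** *The Equalizer is $(\epsilon,\delta)$-DP and has error $2B$. Every answer has $\mathbb E|y-q(x)|^p=V$, on every database and in every sequence. For $k\ge N\ge1$,*
$$B=\tilde O\big(\epsilon^{-1}(kN^{\bar p/2})^{1/(\bar p+2)}\big).$$

*Proof.* We first bound $\pi$ on $[-\Delta,\Delta]$. For $a\in\{B/2,B\}$, the function $g_a$ is even and $|g_a''|\le CB^{p-2}$ on this interval. So $|g_a'|\le CB^{p-2}\Delta$. For $p\ge2$ we also have $|g_0'|\le p\Delta^{p-1}$. With either choice of $b$, therefore,
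$$|g_b'|\le C\pi_0B^{p-2}\Delta .$$
At $z=0$, the numerator of $\pi$ is at least $\pi_0B^p/2$ and the denominator is at least $B^p/2$. Across the interval, each changes by a relative amount at most $C\Delta^2/B^2$, which is below $1/10$ for large $C_0$. Hence
$$\frac{\pi_0}2\le\pi(z)\le2\pi_0\le\frac12,\qquad |(\ln\pi)'(z)|\le\eta:=\frac{C_1\Delta}{B^2},\tag{3}$$
where $C_1$ does not depend on $C_0$.

*Utility.* Given $z$, the expected loss is $(1-\pi(z))g_b(z)+\pi(z)g_B(z)=V$. The error is at most $\Delta+B\le2B$. The bound on $B$ follows by substituting for $\Delta$.

*Privacy of the bits.* Regard steps 2 and 3 as a separate online mechanism that receives $(q,\hat y)$ and releases the bit. Changing one record changes $z$ by at most $1$. By (3), the two resulting probabilities satisfy $|\ln(\pi/\pi')|\le\eta$ and $|\pi-\pi'|\le2\pi_0\eta$.

The privacy loss of one bit is thus at most $\eta$ in absolute value when the bit is $1$, and at most $4\pi_0\eta\le\eta$ when it is $0$. Its conditional second moment is at most $6\pi_0\eta^2$. Its conditional mean is at most
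$$\frac{(\pi-\pi')^2}{\pi'(1-\pi')}\le16\pi_0\eta^2 .$$
By Freedman's inequality, except with probability $\delta/8$, the total privacy loss is at most
$$16k\pi_0\eta^2+C\eta\sqrt{k\pi_0\Lambda}+C\eta\Lambda .$$
Our parameters give $\eta\sqrt{k\pi_0\Lambda}\le C_1\epsilon/C_0^2$ and $\eta\Lambda\le C_1\epsilon/C_0^2$. For large $C_0$ the total is at most $\epsilon/2$, so the bits are $(\epsilon/2,\delta/8)$-DP.

*Privacy of the answers.* Consider the variant that returns $\hat y\pm a$. It post-processes an interleaving of PMW and the bits, so it is $(\epsilon,\delta/4)$-DP. It agrees with the Equalizer unless some answer of PMW is off by more than $\Delta$. That has probability at most $\delta/8$ on each database. The Equalizer is therefore $(\epsilon,\ \delta/4+(1+\exp(\epsilon))\delta/8)$-DP, which suffices. ∎

Combining Theorems 3 and 5 with the baselines of Section 3.3 solves Problem 1 for these losses, up to logarithmic factors.

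**Corollary 1.** *Fix $p>1$. Under the conditions of Section 5 with $\delta>0$, the least error of a mechanism that is neutral for $|t|^p$ is*
$$\tilde\Theta\Big(\frac1\epsilon\min\big\{\sqrt k,\ (kN^{\bar p/2})^{1/(\bar p+2)},\ N\big\}\Big).$$

The middle term reaches $N$ at $k=N^{2+\bar p/2}$.

### 6.1 Many Queries per Analyst

Now let analyst $i$ ask $T_i\le T$ queries, where $T_i$ is declared in advance. As in [2], her loss is her total squared error. The cost of equalizing it grows only polylogarithmically with $T$.

**Theorem 6.** *For $k\ge N\ge1$ there is an $(\epsilon,\delta)$-DP online mechanism with error $2B=\tilde O((kN)^{1/4}/\epsilon)$ under which analyst $i$ has expected loss exactly $T_iB^2/4$, for every database and every interleaving. With equal shares of the budget, it is analyst monotonic.*

*Proof.* Split each analyst's queries into consecutive blocks $I_1,I_2,\dots$. Counting from the end, give them sizes $1,2,4,\dots$, and truncate the first block as needed. There are at most $J=\lceil\log_2(T+1)\rceil$ blocks, and $|I_{j-1}|\le2|I_j|$.

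Run one copy of PMW on all the queries, with $\Delta$ computed for $kT$ queries. Define $B$ as above with $p=2$ and with $kJ$ in place of $k$. Let $z_t$ be the clipped error of PMW on query $t$.

For each block of an analyst, let $U_j=\sum_{t\in I_{j-1}}z_t^2$, where $I_0$ is empty. For her last block, which is a single query, also add that query's $z_t^2$ to $U_j$. Before returning the first answer of $I_j$, draw a bit that equals $1$ with probability
$$\pi_j=\frac14-\frac{U_j}{B^2|I_j|}.$$
For each $t\in I_j$, return $q_t(x)+z_t$. If the bit is $1$, first add $\pm B$ with a fresh sign.

Each $z_t^2$ appears in exactly one $U_j$. The analyst's expected loss is therefore
$$\mathbb E\sum_tz_t^2+\sum_jB^2|I_j|\,\mathbb E\pi_j=T_iB^2/4 .$$

We have $U_j/|I_j|\le3\Delta^2$. Given PMW's answers, one record changes this quantity by at most $6\Delta$. Thus $\pi_j\in[1/8,1/4]$, and one record changes $\ln\pi_j$ by at most $48\Delta/B^2$. The privacy proof of Theorem 5 now applies with $\pi_0=1/4$ and at most $kJ$ bits.

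Finally, a collective $S$ runs this mechanism with budget $\epsilon_S=\epsilon|S|/k$ and $|S|J$ bits. It keeps the same $\delta$ and the same bound of $kT$ queries for PMW. Both $\Delta$ and $|S|/\epsilon_S^2$ decrease as $S$ grows. Hence so does $B$, and so does every member's expected loss. ∎

### 6.2 Utility and Trade-offs

**Losses with no polynomial limit.** Returning $q(x)+z\pm\Delta$ gives $\mathbb E|e|=\Delta$ exactly, since $|z|\le\Delta$. This requires no private bit, so absolute error can be made neutral for exponentially many analysts. The same holds for the threshold utility of [1] when the threshold exceeds $\Delta$, because $q(x)+z$ always meets it. Curvature of the loss is what makes neutrality expensive.

**The tolerance.** Returning $q(x)+z$ gives squared error at most $\Delta^2$, so this mechanism is $\tilde O(n/\epsilon)$-neutral. The tolerance in Theorem 2 therefore cannot be raised by more than logarithmic factors.

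**The moment condition.** Theorem 2 needs some control beyond the second moment. Without it, an enormous jump taken with probability about $\delta/k$ could equalize the mean squared error at no cost in $\epsilon$. If answers always lie within $O(n)$ of the truth, then $\mathbb Ee^4\le O(n^2)\,\mathbb Ee^2$. In that case Theorem 2 also forces root mean squared error $\Omega(n)$ once $k\ge N^3$.

## 7 Conclusion

For mean squared error, an online curator can make timing irrelevant for $\tilde\Theta((\epsilon n)^3)$ analysts. This is a factor of about $\epsilon n$ more than independent or unbiased mechanisms allow. Beyond that point, an accurate mechanism must either let the order matter or delay its answers, as the scheduler of [1] does.

Our bounds match only up to logarithmic factors, and two further questions remain open. The lower bounds cover pure privacy, but the Equalizer needs $\delta>0$. The lower bounds also require that neither rushing nor waiting helps. We do not know whether a one-sided guarantee, such as analyst monotonicity alone, already forces a polynomial limit.
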